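# When Does a Constant Buffer Suffice for Online Pairwise Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

An online pairwise learner is charged for pairing each new example with all earlier ones, but it can store only a few of them. One stored example is known to suffice for independent data. We determine when a constant buffer suffices for separable data in arbitrary order.

For the square AUC loss and the similarity loss, every class of binary classifiers falls into one of three regimes. Either a constant buffer gives bounded regret, or the optimal regret with buffer size $s$ is $\tilde\Theta(T/s)$, or the regret is linear even with unlimited memory. A single forbidden pattern separates the first two regimes. The same pattern decides the question for pairwise hypotheses with online learnable slices, and it determines a critical margin for every bounded kernel. The proofs use a new combinatorial dimension and an algorithm that stores at most quadratically many examples in that dimension.

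## 1 Introduction

In AUC maximization, bipartite ranking and metric learning, the loss depends on two examples. An online learner pays in round $t$ for the pairs that the new example forms with its $t-1$ predecessors. It must therefore remain accurate on data that it cannot afford to keep.

The usual remedy is a buffer of $s$ past examples (Zhao et al. 2011). Random buffers give regret $\tilde O(T/\sqrt s)$ (Kar et al. 2013), a bound that is sublinear only if $s$ grows. Wang et al. (2013) asked whether a constant buffer is enough, and Yang et al. (2021) showed that one example suffices for iid data.

AlQuabeh, de Vazelhes and Gu (2024) set out to remove independence. They argue that a moving average and one random example give sublinear regret for kernel models when the margin is wide. Their work raises a general question: *for which hypothesis classes does separability permit a constant buffer, whatever the order of the stream?*

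The answer involves one pattern. Arrange points in $n$ blocks of size $n$, and take the classifiers that are negative exactly on one block with one point removed. Chen, Papadimitriou and Peng (2022) showed that these *punctured blocks* are hard for continual learning. Our main result is the converse: among online learnable classes, they are the only obstruction to a constant buffer.

| Source | Setting | Order | Buffer | Guarantee |
|---|---|---|---|---|
| Kar et al. 2013 | convex, linear | arbitrary | $s$ | regret $\tilde O(T/\sqrt s)$ |
| Yang et al. 2021 | convex | iid | $1$ | excess risk $O(1/\sqrt T)$ |
| Theorem 1(i) | separable, $d,\beta<\infty$ | arbitrary | $O(1)$ | regret $O(1)$ |
| Theorem 1(ii) | separable, $d<\infty$, $\beta=\infty$ | arbitrary | $s$ | regret $\tilde\Theta(T/s)$ |
| Theorem 1(iii) | separable, $d=\infty$ | arbitrary | any | regret $\Theta(T)$ |

*Table 1: Guarantees with a buffer. Here $d$ is the Littlestone dimension and $\beta$ is the largest order of a block pattern.*

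Our contributions are as follows.

- We classify the trade-off between memory and regret for all binary classes. The lower bounds cover randomized learners with arbitrary summaries.
- We introduce the *recall dimension* $\kappa$ and give a deterministic learner whose buffer size and total regret are at most $\kappa(\kappa+2)$.
- We prove that $\kappa$ and $\beta$ are polynomially related at fixed Littlestone dimension.
- We extend the characterization to real-valued classes, including kernel classes, and to hypotheses defined directly on pairs.

Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 states the results. Sections 5 to 7 contain related work, examples and conclusions. The proofs are in the Appendix.

## 2 Problem Setting

An example is $z=(x,y)\in\mathcal Z=\mathcal X\times\{\pm1\}$, and $\bar z=(x,-y)$ is its opposite. After round $t$ the learner outputs a model $w_t$ from a set $\mathcal W$ that contains all classifiers $\mathcal X\to\{\pm1\}$. The loss $\ell\ge0$ is symmetric in its two examples, and the local loss is

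$$L_t(w_{t-1})=\frac1{t-1}\sum_{i<t}\ell(w_{t-1},z_t,z_i).$$

**Hypotheses.** A *concept* is a set of examples that never contains both $z$ and $\bar z$, that is, a partial concept in the sense of Alon, Hanneke et al. (2021). Fix a margin $\gamma\in(0,1]$. We consider two sources of concept classes $\mathcal C=\mathcal C_\gamma$.

- A *pointwise class* is a set $\mathcal F\subseteq\mathbb R^{\mathcal X}$. We write $f(z)=yf(x)$ and let $f$ also stand for the concept $\{z:f(z)\ge\gamma\}$.
- A *pairwise class* $\mathcal H$ consists of symmetric functions $h:\mathcal Z^2\to\mathbb R$ with $h(z,z)=1$ and $h(z,\bar z)\le0$. Its concepts are the sets $S$ such that $h\ge\gamma$ on $S\times S$ for some $h\in\mathcal H$. Its *slices* are the functions $h(\cdot,z')$.

The number $h(z,z')$ is the margin on a pair. In metric learning, for instance, it is $yy'(1-\mathrm{dist}(x,x'))$. A class is *binary* if its functions take values $\pm1$. All margins then give the same concepts.

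A stream or set is *separable* if it lies in a concept. The hypothesis is then correct on every pair, so we take its loss to be zero, and the regret is $\sum_{t=2}^TL_t(w_{t-1})$. For $G\subseteq\mathcal C$, let $G[E]$ be the concepts in $G$ that contain all examples of $E$.

**Memory.** Between rounds, a learner keeps a list of at most $s$ received examples and $b$ further bits. Weights and moving averages count towards $b$. The output is an arbitrary function of this state, and the update is an arbitrary function of the state and the new example. Both may also depend on $t$, $T$ and a random seed, at no cost. Let $\mathcal R_T(s,b)$ be the minimax expected regret over separable streams fixed in advance.

**Dimensions.** Every rank below equals $-1$ on the empty class and is at least $0$ on all other classes. Recursive clauses apply for $r\ge0$.

The Littlestone dimension satisfies $\mathrm{Ldim}(G)\ge r+1$ if $G[z]$ and $G[\bar z]$ both have dimension at least $r$ for some $z$ (Littlestone 1988).

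For a set $G$ of real functions on $\mathcal Z$, the sequential fat-shattering dimension satisfies $\mathrm{fat}_\varepsilon(G)\ge r+1$ if, for some $z$ and $\theta$, both

$$\{f\in G:f(z)\ge\theta\}\quad\text{and}\quad\{f\in G:f(z)\le\theta-\varepsilon\}\tag{1}$$

have dimension at least $r$ (Rakhlin, Sridharan and Tewari 2015). Thus, if $G$ is nonempty and has finite dimension, one of the sets in (1) always has smaller dimension than $G$. We call this the *splitting property*. For a binary pointwise class and $\varepsilon\le2$, the two dimensions coincide.

**Definition 1.** A *block pattern of order $n$* is an array $(z_{ij})_{i,j\le n}$ of examples with a common label such that

$$\{z_{1j_1},\dots,z_{nj_n}\}\cup\{\bar z_{ij}:j\ne j_i\}$$

is separable for all $i,j_1,\dots,j_n$. The *block number* $\beta=\beta_\gamma$ is the supremum of the orders, or $0$ if there is no pattern.

### 2.1 Assumptions

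**Assumption 1.** If $w$ is a classifier, then $\ell(w,z,z')\le1$, and the loss is zero when $w$ is correct on both examples.

**Assumption 2.** There is $c>0$ such that for all $w\in\mathcal W$ and all $x_1,x_2,x_3\in\mathcal X$, not necessarily distinct, $\ell(w,(x_i,+1),(x_j,-1))\ge c$ for some $i\ne j$.

**Assumption 3.** Assumption 2 holds with $i<j$.

For a positive $x$ and a negative $x'$, put $u=(w(x)-w(x'))/2$. The AUC losses $\mathbf 1[u\le0]$ and $(1-u)_+/2$ satisfy Assumptions 1 and 2. The square AUC loss $(1-u)^2/4$ satisfies all three with $c=1/36$, because $u_{13}=u_{12}+u_{23}$. The similarity loss $\mathbf 1[w(x)w(x')\ne yy']$ on classifiers satisfies all three with $c=1$.

Assumptions 1 and 2 hold throughout. Assumption 3 is used only where stated.

## 3 Methodology

A learner may discard an example if the buffer already forces its label. It may also discard an example that agrees with a default label, provided it later records the exceptions to that default. We need a way to choose defaults that have few exceptions.

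Call $z_1,\dots,z_n$ an *eluder sequence* in $G$ if

$$G[\bar z_1,\dots,\bar z_{j-1},z_j]\ne\emptyset\quad\text{for every }j.$$

A member of this set is a *witness* for $j$.

**Definition 2.** Let $\rho_n(G)\ge r+1$ if $G$ has an eluder sequence $z_1,\dots,z_n$ with $\rho_n(G[z_j])\ge r$ for all $j$. The *recall dimension* is

$$\kappa(G)=\sup\{n\ge1:\rho_n(G)\ge n\},\qquad\sup\emptyset=0.$$

We write $\kappa=\kappa_\gamma=\kappa(\mathcal C_\gamma)$.

Subsequences of eluder sequences are eluder sequences. Hence $\rho_n(G)$ is nondecreasing in $G$ and nonincreasing in $n$. In particular, $\kappa(G)\ge n$ if and only if $\rho_n(G)\ge n$.

The algorithm works in phases. The defaults of a phase are the examples that do not lower its rank, and any other example opens a new phase. Old defaults keep their priority, and their exceptions continue to be recorded.

> **Algorithm 1: Defaults and exceptions**
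>
> Set $\rho=\rho_{\kappa+1}$, $p=0$, $G_0=\mathcal C$ and $E_0=B=\emptyset$. Throughout, $W_a=\{z:\rho(G_a[z])=\rho(G_a)\}$.
>
> On receiving $z_t$:
>
> 1. If $z_t\notin W_p$, increase $p$ by one and set $G_p=G_{p-1}[z_t]$ and $E_p=\emptyset$.
> 2. For each $a\le p$, if $\bar z_t\in W_a$ and $G_a[E_a,\bar z_t]\ne\emptyset$, append $z_t$ to $E_a$.
> 3. If anything changed, append $z_t$ to the buffer $B$.
> 4. Output the following classifier $w_t$. At $x$, among the labels $y$ with $\mathcal C[B,(x,y)]\ne\emptyset$, choose the one for which $(x,y)$ lies in the earliest $W_a$. If there is none, or there is a tie, choose $+1$.

Only $B$ has to be stored, since rerunning the algorithm on $B$ recovers everything else.

## 4 Regret Analysis

**Theorem 1.** *Let $\mathcal C$ come from any binary pointwise class, or from a binary pairwise class whose slices have finite Littlestone dimension. Put $d=\mathrm{Ldim}(\mathcal C)$. There is an absolute constant $C$ such that the following hold.*

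*(i) If $d,\beta<\infty$, then $k=\kappa(\kappa+2)$ is finite and $\mathcal R_T(k,0)\le k$ for all $T$. For pointwise classes, $k\le(3\beta+3)^{57(d+1)^2}$.*

*(ii) If $d<\infty$ and $\beta=\infty$, then for $s\ge2$, $b\le s$ and $T\ge Cs\log s$,*

$$\frac{c\,T}{C\,s\log s}\le\mathcal R_T(s,b)\le\frac{C(d+1)^2\,T\log^2s}{s}.$$

*(iii) If $d=\infty$ and Assumption 3 holds, then for $T\ge4$ the minimax regret is at least $cT/48$, even with unlimited memory.*

Call a binary pointwise class *anchored* if there is a classifier $g$ such that its eluder sequences made of examples $(x,g(x))$ have bounded length.

**Corollary 1.** *For a binary pointwise class, under Assumption 3, the following are equivalent.*

- *(a) Some constant memory gives regret $o(T)$.*
- *(b) Some constant buffer gives bounded regret deterministically.*
- *(c) $\kappa<\infty$.*
- *(d) $d<\infty$ and $\beta<\infty$.*
- *(e) The class is a finite union of anchored classes.*

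**Corollary 2.** *Suppose that a pointwise class, or the set of slices of a pairwise class, has $\mathrm{fat}_\varepsilon<\infty$ for all $\varepsilon>0$. Let $\gamma^*=\sup\{\gamma:\beta_\gamma=\infty\}$, with $\sup\emptyset=0$.*

- *If $\gamma>\gamma^*$, a constant buffer gives bounded regret.*
- *If $\gamma<\gamma^*$, the lower bound of Theorem 1(ii) holds. So does the upper bound when $\mathrm{Ldim}(\mathcal C_\gamma)<\infty$, which is always true for a pointwise class.*

**Remark 1.** The unit ball of an RKHS whose kernel is bounded by one has $\mathrm{fat}_\varepsilon\le4/\varepsilon^2$. Indeed, a random path in a shattered tree of depth $r$ gives $r\varepsilon/2\le\mathbb E\|\sum_t\sigma_t\varphi(x_t)\|\le\sqrt r$, where $\varphi$ is the feature map and the $\sigma_t$ are independent signs. Corollary 2 therefore gives "wide margin" an exact meaning for every bounded kernel.

These statements follow from Theorems 2 to 5.

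### 4.1 Regret with a Constant Buffer

A *conservative learner with budget $k$* is a deterministic learner whose state is the list of examples it has accepted. Whether it accepts depends only on this list and the new example, and its classifier depends only on the list. On every separable stream it accepts at most $k$ examples, and its classifier is always correct on all examples seen so far.

**Theorem 2.** *Let $\mathcal C$ be any concept class. If $\kappa<\infty$, Algorithm 1 is conservative with budget $\kappa(\kappa+2)$, and its regret is at most $\kappa(\kappa+2)$. Every conservative learner has budget at least $\kappa-1$.*

### 4.2 Block Patterns Are the Only Obstruction

The lower bound in Theorem 2 does not cover learners that sample, delete or average. To reach them, we convert the adaptive tree behind $\kappa$ into a block pattern. This is the main step of the paper.

**Theorem 3.** *If a pointwise class has $\mathrm{fat}_\varepsilon=d<\infty$ and $\gamma>2\varepsilon$, then*

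$$\beta_\gamma\le\kappa_\gamma\le(3\beta_{\gamma-2\varepsilon}+3)^{28(d+1)^2}.$$

**Theorem 4.** *If the slices of a pairwise class have $\mathrm{fat}_\varepsilon<\infty$ and $\gamma>6\varepsilon$, then $\kappa_\gamma=\infty$ implies $\beta_{\gamma-6\varepsilon}=\infty$.*

**Remark 2.** Exponential dependence on $d$ is necessary in Theorem 3. The $n^2$ thresholds "positive iff $x\le\theta$" on $\{1,\dots,n^2\}$ have $\beta\le1$ and $d\le2\log_2n$. They also have $\kappa\ge n$: at depth $i$, use the $i$th interval of length $n$, in decreasing order and labeled positive.

### 4.3 Regret with a Growing Buffer

**Theorem 5.** *Let $\mathcal C$ be any concept class and $d=\mathrm{Ldim}(\mathcal C)$.*

*(a) If $\beta\ge24n$, $T\ge2n$ and $n\ge576\,(b+s\log_2(48n^2+1))$, then $\mathcal R_T(s,b)\ge cT/(96n)$.*

*(b) If $d<\infty$ and $2\le s\le T$, then $\mathcal R_T(s,0)=O((d+1)^2T\log^2(s)/s)$.*

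*(c) If $d=\infty$, $T\ge4$ and Assumption 3 holds, every learner has expected regret at least $cT/48$ on some separable stream.*

**Remark 3.** For binary pointwise classes, the least memory $s+b$ that gives regret $o(T)$ lies between $\Omega(\beta/\log\beta)$ and $(3\beta+3)^{57(d+1)^2}$. At fixed $d$, randomization, deletion and averaging therefore improve on Algorithm 1 at most polynomially.

### 4.4 Regret with Outliers

**Theorem 6.** *Let $1\le k=\kappa(\kappa+2)<\infty$ and $1/T\le\eta\le1/(4k)$. Suppose the stream becomes separable after deleting at most $\eta T$ examples. Feed each example to Algorithm 1 independently with probability $q=\sqrt{k/\eta}/T$, and stop updating once $k$ examples are stored. The expected total loss is $O\big(T\sqrt{k\eta}\,\log\frac1{k\eta}\big)$.*

The same buffer thus gives loss $o(T)$ whenever the number of outliers has a known bound that is $o(T)$.

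## 5 Related Work

The buffer methods of Zhao et al. (2011), Kar et al. (2013), Wang et al. (2013) and Yang et al. (2021) come with upper bounds for particular algorithms. We take our question from AlQuabeh, de Vazelhes and Gu (2024), but use none of their bounds. The last step in the proof of their Theorem 2 cancels a Jensen gap against squared gradient norms, which requires a lower bound on those norms that is not assumed.

The closest earlier result is due to Chen, Papadimitriou and Peng (2022). Block patterns are a special case of their hard class, and Theorem 5(a) adapts their three-party argument to all-pairs regret. Dagan, Kur and Shamir (2019) prove memory lower bounds for linear prediction. These works exhibit hard classes. To our knowledge, no characterization of the easy classes was known.

The learner for one anchored class is essentially the closure algorithm (Helmbold, Sloan and Warmuth 1990; see also Hanneke 2024). Floyd (1989) studied bounded example storage in the PAC model. Eluder sequences come from Russo and Van Roy (2013), and Li et al. (2022) showed that the eluder dimension is finite exactly when stars and thresholds are bounded. That condition is stronger than ours, since singletons already violate it. The rank $\rho_n$ is modeled on Littlestone's and resembles the star trees of Hanneke et al. (2024).

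Lemma 2 is in the spirit of the polynomial Ramsey theorem for stable graphs (Malliaris and Shelah 2014). Lemma 4 combines the experts of Ben-David, Pál and Shalev-Shwartz (2009) with a martingale bound, as in adversarial laws of large numbers (Alon, Ben-Eliezer et al. 2021). Lemma 5 is a finite form of the symmetry of indiscernible sequences in stable theories (Shelah 1990). Theorem 5(b) uses the compression argument of Littlestone and Warmuth (1986).

## 6 Examples

**Zero sets.** Label $x$ positive iff $p(x)=0$, where $p$ ranges over a $D$-dimensional space of functions. The witnesses of an eluder sequence of negative examples are linearly independent, so its length is at most $D$. The class is anchored and lies in regime (i).

**Two categorical tests.** On $\mathbb N^2$, take the rules "negative iff $x_1=i$ and $x_2\ne j$". They form block patterns of every order. Also $d\le2$, since one mistake reveals $i$ and a second reveals $j$. This class lies in regime (ii).

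**Wide margins.** Take the unit ball of an RKHS with kernel bounded by one. In a pattern of order three, two feature vectors $u,v$ of one block satisfy $\|u\pm v\|\ge2\gamma$. The parallelogram law gives $\gamma^*\le1/\sqrt2$.

**The Gaussian kernel in fixed dimension.** Here $\gamma^*=0$, even for unbounded data. The points of a block are $2\gamma$ apart in feature space, so they are uniformly separated in Euclidean space. The row sums of their Gram matrix are therefore bounded by some $A$ independent of $n$. One unit-norm function has margin $\gamma$, with the same sign, on $n-1$ of them. Hence $(n-1)\gamma\le\sqrt{(n-1)A}$, which bounds $n$.

**The Gaussian kernel on $\ell_2$.** Here $\gamma^*>0$. For the kernel $e^{-\|x-x'\|^2/2}$, take $x_{ij}=\sqrt{\ln2}\,e_i+\sqrt{\ln(3/2)}\,e_{ij}$, where all the vectors $e$ are orthonormal. The Gram matrix equals that of the vectors $(e_0+e_i+e_{ij})/\sqrt3$. The unit vectors $(e_0-2e_i+2e_{ij})/3$, projected onto their span, realize block patterns at margin $3^{-3/2}$. Separability with a fixed margin therefore does not by itself permit constant memory.

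## 7 Conclusion

For online learnable binary classes and separable streams, a constant buffer suffices exactly when block patterns are bounded. The regret is then bounded as well. Otherwise, random sampling is optimal up to logarithmic factors in $s$. The same criterion locates the critical margin of real-valued classes.

The results concern memory. Algorithm 1 may output models outside the class and need not be computationally efficient. We do not decide the case $\gamma=\gamma^*$, or classify streams that are far from separable. For the 0–1 and hinge AUC losses, we also leave open the classes with $d=\infty$ and $\beta<\infty$.

# Appendix

## Proof of Theorem 2

*Buffer size.* By definition $\rho(\mathcal C)\le\kappa$. On a separable stream every $G_a$ is nonempty, and each new phase lowers the rank. Hence $p\le\kappa$.

By step 2, the opposites of the entries of $E_a$ form an eluder sequence in $G_a$ and belong to $W_a$. If there were $\kappa+1$ of them, we would get $\rho(G_a)\ge\rho(G_a)+1$. So $|E_a|\le\kappa$, and $|B|\le\kappa+(\kappa+1)\kappa$.

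*Correctness.* Let $z$ be any example seen so far, and let $j$ be the value of $p$ at the end of its round. Then $z\in W_j$. This includes the case where $z$ opened the phase, since then $G_j[z]=G_j$. Separability gives $\mathcal C[B,z]\ne\emptyset$ at all times.

Suppose $\bar z\in W_a$ for some $a\le j$. After step 2 of that round $G_a[E_a,\bar z]=\emptyset$, either already or because $z$ was appended. Since $\mathcal C[B]\subseteq G_a[E_a]$, step 4 excludes $\bar z$ from then on. If there is no such $a$, then $z$ has strict priority over $\bar z$. In both cases the classifier is correct on $z$.

*Regret.* If $z_t$ is not stored, then $w_{t-1}=w_t$ is correct on $z_1,\dots,z_t$, so $L_t=0$. Every other round costs at most one.

*Lower bound.* Suppose a conservative learner has budget $k$ and $\kappa\ge n=k+2$. Take a longest sequence $\sigma$ that is accepted in full and satisfies $\rho_n(\mathcal C[\sigma])\ge n-|\sigma|\ge0$. The empty sequence qualifies. Every such sequence is separable, so $|\sigma|\le k$.

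There is an eluder sequence $z_1,\dots,z_n$ in $\mathcal C[\sigma]$ with $\rho_n(\mathcal C[\sigma,z_j])\ge n-|\sigma|-1$ for all $j$. By maximality, each $z_j$ is rejected when it arrives directly after $\sigma$.

The stream $\sigma,\bar z_1,\dots,\bar z_{n-1}$ is separable and $n-1>k$, so some $\bar z_j$ in it is rejected. The streams

$$(\sigma,\bar z_1,\dots,\bar z_j)\quad\text{and}\quad(\sigma,z_j,\bar z_1,\dots,\bar z_{j-1})$$

are both separable and end in the same state. Its classifier cannot be correct on both $z_j$ and $\bar z_j$. ∎

## Proof of Theorem 3

**Lemma 1.** $\kappa(G_1\cup G_2)\le\kappa(G_1)+\kappa(G_2)$.

*Proof.* For positive integers $n_1,n_2,r_1,r_2$, we show by induction on $r_1+r_2$ that

$$\rho_{n_1+n_2-1}(G_1\cup G_2)\ge r_1+r_2-1\ \Longrightarrow\ \rho_{n_1}(G_1)\ge r_1\ \text{ or }\ \rho_{n_2}(G_2)\ge r_2.$$

Take an eluder sequence that certifies the hypothesis. Either $n_1$ of its witnesses lie in $G_1$, or $n_2$ lie in $G_2$. By symmetry assume the first, and keep the corresponding subsequence. It is an eluder sequence in $G_1$, so we are done if $r_1=1$.

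Otherwise, for each $z$ in the subsequence, induction gives $\rho_{n_1}(G_1[z])\ge r_1-1$ or $\rho_{n_2}(G_2[z])\ge r_2$. If the second holds for some $z$, then $\rho_{n_2}(G_2)\ge r_2$. If not, then $\rho_{n_1}(G_1)\ge r_1$.

The lemma follows with $n_i=r_i=\kappa(G_i)+1$. ∎

An $n\times n$ *subarray* consists of $n$ rows and any $n$ cells from each of them.

**Lemma 2.** *Let $n\ge2$, $r\ge0$ and $M=(4n^4)^{r+1}$. Suppose each cell $v$ of an $M\times M$ array carries an example $z_v$ and a real function $f_v$, with $\mathrm{fat}_\varepsilon(\{f_v\})\le r$. Suppose also that $f_v(z_u)\ge\theta$ whenever the row of $u$ precedes that of $v$. Then some $n\times n$ subarray satisfies $f_v(z_u)\ge\theta-\varepsilon$ for all $u,v$ in different rows.*

*Proof.* We use induction on $r$. Put $M'=M/(4n^4)$. If the functions of some $M'\times M'$ subarray have dimension less than $r$, then $r\ge1$ and the induction hypothesis applies. So assume that every such subarray has dimension $r$.

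Fix $u$ in the first $M-M'$ rows, and call $v$ a *violator* if $f_v(z_u)<\theta-\varepsilon$. The functions with $f(z_u)\ge\theta$ include those of the last $M'$ rows, so they have dimension $r$. By the splitting property, the violators contain no $M'\times M'$ subarray. Thus fewer than $M'$ rows have $M'$ or more violators, and there are at most $2MM'$ violators in total.

Choose $n$ distinct rows at random from the first $M-M'$, and $n$ distinct cells at random in each. Given one chosen cell $u$, a chosen cell in another row is uniform on $(M-M'-1)M\ge M^2/2$ cells. It is a violator for $u$ with probability at most $4M'/M=n^{-4}$. There are fewer than $n^4$ ordered pairs of chosen cells, so some choice has no violation. ∎

Now fix $n\ge1$ and put

$$m=(64n^4)^{d+1},\qquad N=(4m^4)^{d+1}.$$

For $G\subseteq\mathcal F$ and a set $A$ of examples, let $G^A=\{f\in G:f(z)\ge\gamma-\varepsilon\text{ for all }z\in A\}$.

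**Lemma 3.** *Let $W$ be a set of examples. Suppose that for every $A\subseteq W$ with $|A|\le m^2$, the class $G^A$ has an eluder sequence of length $N$ inside $W$. Then $\beta_{\gamma-2\varepsilon}\ge n$.*

*Proof.* We build $m$ rows of $m$ cells. Let $A$ be the set of examples in the rows built so far. Take an eluder sequence $z_1,\dots,z_N\in W$ with witnesses $f_j\in G^A$. Thus $f_j(z_j)\ge\gamma$, and $f_j(\bar z_l)\ge\gamma$ for $l<j$.

Apply Lemma 2 with target size $m$ to the array whose row $j$ consists of $N$ copies of $(\bar z_j,f_j)$. It gives $m$ indices among which $f_j(\bar z_l)\ge\gamma-\varepsilon$ for all $l\ne j$. The corresponding pairs $(z_j,f_j)$ form the next row.

In the finished array, every function is at least $\gamma-\varepsilon$ on all earlier rows. Apply Lemma 2 again, with target size $2n$. The resulting subarray satisfies

$$f_{ij}(z_{ij})\ge\gamma,\qquad f_{ij}(\bar z_{il})\ge\gamma-\varepsilon\ \ (l\ne j),\qquad f_{ij}(z_{al})\ge\gamma-2\varepsilon\ \ (a\ne i).$$

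In each row keep $n$ cells with a common label, and then keep $n$ rows that share this label. This is a block pattern at margin $\gamma-2\varepsilon$. ∎

*Proof of the theorem.* In a block pattern of order $n$, row $i$ is an eluder sequence in $\mathcal C[z_{1j_1},\dots,z_{i-1,j_{i-1}}]$ for all choices of the earlier columns. Hence $\rho_n(\mathcal C)\ge n$, and $\beta_\gamma\le\kappa_\gamma$.

For the upper bound, let $n=\beta_{\gamma-2\varepsilon}+1<\infty$. We show by induction on $r\ge-1$ that every $G\subseteq\mathcal F$ with $\mathrm{fat}_\varepsilon(G)\le r$ satisfies

$$\kappa(G)\le K_r:=N(m^2+2)^{r+1}.$$

The case $r=-1$ is trivial. For the inductive step, put $K=K_{r-1}\ge N$, and suppose that $\mathrm{fat}_\varepsilon(G)=r$ and $\kappa(G)>(m^2+2)K$. Let

$$W=\{z:\mathrm{fat}_\varepsilon(G[z])=r\}.$$

For $z\in W$, the splitting property shows that $\{f\in G:f(z)<\gamma-\varepsilon\}$ has dimension less than $r$. Its recall dimension is therefore at most $K$. By Lemma 1, for every $A\subseteq W$ with $|A|\le m^2$,

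$$\kappa(G^A)>2K\ge K+2.$$

So $G^A$ has an eluder sequence of length $K+2\ge N$ whose entries satisfy $\rho_{K+2}(G^A[z])\ge K+1$. Each entry has $\kappa(G[z])\ge K+1$, and hence belongs to $W$ by the induction hypothesis. Lemma 3 gives $\beta_{\gamma-2\varepsilon}\ge n$, a contradiction.

Finally, $K_d=(4m^4(m^2+2))^{d+1}\le m^{7(d+1)}\le(3n)^{28(d+1)^2}$. ∎

## Proof of Theorem 4

Let $d$ be the $\varepsilon$-fat-shattering dimension of the slices. Consider a complete $m$-ary tree of depth $N$ in which each internal node carries a *row* of $m$ examples, one for each child. A uniformly random path meets rows $R_1,\dots,R_N$ and selects entries $u_a\in R_a$.

**Lemma 4.** *Fix $m$, $\theta$ and $\delta>0$. With probability tending to one as $N\to\infty$, uniformly over trees, every slice $f$ and every $k\le N$ satisfy*

$$\#\{a<k:\min_{R_a}f<\theta-\varepsilon\}\le m\big(\#\{a<k:f(u_a)<\theta\}+\delta N\big).$$

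*Proof.* We define a marking rule for each set $\Lambda$ of at most $d$ of the $mN$ positions. The rule reads the entries of $R_1,R_2,\dots$ in order and keeps a class $G$, initially all slices. For an entry $z$, let

$$G^+=\{f\in G:f(z)\ge\theta\},\qquad G^-=\{f\in G:f(z)<\theta-\varepsilon\}.$$

By default, the rule marks $z$ iff $\mathrm{fat}_\varepsilon(G^+)<\mathrm{fat}_\varepsilon(G)$, and leaves $G$ unchanged. At positions in $\Lambda$ it reverses the default. It then replaces $G$ by $G^-$ if it marks $z$, and by $G^+$ otherwise.

Given a slice $f$ and a path, reverse exactly when the default would mark an entry with $f\ge\theta$ or miss an entry with $f<\theta-\varepsilon$. Then $f$ stays in $G$, and each reversal lowers the dimension. So one of our rules marks every entry with $f<\theta-\varepsilon$ and none with $f\ge\theta$.

For a fixed rule, the marks on $R_a$ are determined before $u_a$ is drawn. Let $\xi_a$ be the marked fraction of $R_a$ minus the indicator that the selected entry is marked. By Azuma's inequality, $\sum_{a<k}\xi_a\le\delta N$ except with probability $e^{-\delta^2N/2}$. A union bound over $k$ and the at most $(mN+1)^d$ rules completes the proof. ∎

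**Lemma 5.** *For all $n,r$ there is a number $\Phi(n,r)$, depending also on $d$, with the following property. For $k\le\Phi(n,r)$, let $h_k\in\mathcal H$ and let $A_k,B_k$ be nonempty sets of at most $r$ examples. Suppose $h_k\ge\theta$ on $A_a\times B_k$ for $a<k$, and on $A_a\times A_b$ for $a<b<k$. Then there are $n$ indices among which $h_k\ge\theta-2\varepsilon$ on $A_a\times B_k$ for all $a\ne k$, and on $A_a\times A_b$ for all distinct $a,b,k$.*

*Proof.* Lemma 2, with target size $2$ and constant rows, gives the following fact. If $64^{d+1}$ slices $f_k$ and examples $v_k$ satisfy $f_k(v_a)\ge\theta'$ for all $a<k$, then $f_k(v_a)\ge\theta'-\varepsilon$ for some $a>k$.

Enumerate $A_k=\{u_k^1,\dots,u_k^r\}$ and $B_k=\{v_k^1,\dots,v_k^r\}$, allowing repetitions. Color each increasing pair and triple of indices by recording how every value of one of its functions on two of its examples compares with $\theta-\varepsilon$ and $\theta-2\varepsilon$. The number of colors depends only on $r$. For large $\Phi$, Ramsey's theorem gives a homogeneous set of size $\max(n,64^{d+1}+2)$.

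Fix $i,j\le r$ and apply the fact three times within this set. Each time, homogeneity extends the resulting inequality to all indices in the same order.

1. The slices $h_k(\cdot,v_k^j)$ and examples $u_a^i$ give $h_k(u_a^i,v_k^j)\ge\theta-\varepsilon$ for $k<a$.
2. With $a$ fixed as the first index, the slices $h_k(u_a^i,\cdot)$ and examples $u_b^j$ give $h_k(u_a^i,u_b^j)\ge\theta-\varepsilon$ for $a<k<b$.
3. With $b$ fixed as the last index, the slices $h_k(\cdot,u_b^j)$ and examples $u_a^i$, together with item 2, give $h_k(u_a^i,u_b^j)\ge\theta-2\varepsilon$ for $k<a<b$.

Since each $h_k$ is symmetric, these cover all the remaining orders. ∎

*Proof of the theorem.* Fix an even $n$. Let $M$ be the result of applying $\Phi(\cdot,n)$ to $n$ a total of $n$ times. Put $m=\Phi(n,Mn+1)$ and $\delta=1/(4m^4M^3)$.

Since $\kappa=\infty$, we have $\rho_m(\mathcal C)\ge N$ for every $N$. This gives an $m$-ary tree in which each row $R_k=(z_{k1},\dots,z_{km})$ is an eluder sequence in $\mathcal C[u_1,\dots,u_{k-1}]$. For large $N$, fix a path that satisfies Lemma 4 with both $\theta=\gamma$ and $\theta=\gamma-\varepsilon$. Put

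$$O_{kj}=\{\bar z_{k1},\dots,\bar z_{k,j-1},z_{kj}\}.$$

There are functions $h_{kj}\in\mathcal H$ that are at least $\gamma$ on all pairs from $O_{kj}\cup\{u_a:a<k\}$.

*Step 1: from selected entries to whole rows.* Call a pair $a<k$ *bad* if some $h_{kj}$ is below $\gamma-\varepsilon$ somewhere on $R_a\times O_{kj}$. Applying Lemma 4 to the slices $h_{kj}(\cdot,z')$ with $z'\in O_{kj}$ shows that there are at most $m^3\delta N^2$ bad pairs.

Call a triple $a<b<k$ *bad* if some $h_{kj}$ is below $\gamma-2\varepsilon$ somewhere on $R_a\times R_b$. Fix $h=h_{kj}$. For each $b<k$, Lemma 4 shows that at most $m^2\delta N$ entries $z$ of the rows before $k$ have $h(z,u_b)<\gamma-\varepsilon$. Now apply Lemma 4 with $\theta=\gamma-\varepsilon$ to the slice $h(z,\cdot)$ for every entry $z$ of those rows, and sum over $z$. The number of pairs $(z,b)$ with $b<k$ and $\min_{R_b}h(z,\cdot)<\gamma-2\varepsilon$ is at most

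$$m(m^2\delta N^2+m\delta N^2)\le2m^3\delta N^2.$$

Hence there are at most $2m^4\delta N^3$ bad triples.

A random set of $M$ levels contains, in expectation, at most $3m^4M^3\delta<1$ bad pairs and triples. Keep a set that contains none, and renumber its rows.

*Step 2: symmetry within rows.* Process the rows in order, cutting each down to $n$ entries. For row $k$, apply Lemma 5 over the column index $j$, with functions $h_{kj}$, threshold $\gamma-2\varepsilon$, and

$$A_j=\{\bar z_{kj}\},\qquad B_j=\{z_{kj}\}\cup R_1\cup\dots\cup R_{k-1}.$$

The earlier rows have already been cut, so $|B_j|\le Mn+1$. Renumber the surviving columns and put $P_{kj}=\{z_{kj}\}\cup\{\bar z_{kl}:l\ne j\}$. Then $h_{kj}\ge\gamma-4\varepsilon$ on $P_{kj}\times P_{kj}$, on $R_a\times P_{kj}$ for $a<k$, and on $R_a\times R_b$ for $a<b<k$.

*Step 3: symmetry between rows.* For $j=1,\dots,n$ in turn, apply Lemma 5 over the row index $k$, with functions $h_{kj}$, threshold $\gamma-4\varepsilon$, $A_k=R_k$ and $B_k=P_{kj}$. By the choice of $M$, we are left with $n$ rows.

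Now $P_{kj}$, together with any one entry from each other row, is separated by $h_{kj}$ at margin $\gamma-6\varepsilon$. Passing to a common label, as in Lemma 3, gives a block pattern of order $n/2$. Since $n$ was arbitrary, $\beta_{\gamma-6\varepsilon}=\infty$. ∎

## Proof of Theorem 5

**(a)** Use $n$ rows of a block pattern, each with $m=24n$ entries. Draw independently and uniformly the columns $J_1,\dots,J_n,U_1,\dots,U_n\in[m]$, a row $I\in[n]$, and indices $V_1,\dots,V_T\in[n]$. Put $\tau=\lfloor T/(2n)\rfloor\ge T/(4n)$.

The first part of the stream consists of $\tau$ copies of each $z_{iJ_i}$. Every later round $t$ presents $\bar z_{I,U_{V_t}}$. The stream is separable on the event $\mathcal G=\{J_I\notin\{U_1,\dots,U_n\}\}$, which fails with probability at most $1/24$.

Fix the learner's seed. At most $48n^2$ different examples can occur, so the state has entropy at most $S=b+s\log_2(48n^2+1)$ bits. Fix $t>n\tau$. Let $Q$ and $Q'$ be the states after rounds $n\tau$ and $t-1$. Write $P=(Q',I)$, $J=J_I$ and $U=U_{V_t}$.

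Since the $U_v$ are independent, the mutual information satisfies

$$\mathsf I(U;P)\le\frac1n\sum_v\mathsf I(U_v;Q'\mid I)\le\frac Sn.$$

The pair $(P,U)$ is determined by $Q$, $I$ and the variables $U_v,V_r$, and these last variables are independent of $(J_1,\dots,J_n,I)$. Therefore

$$\mathsf I(J;P,U)\le\frac1n\sum_i\mathsf I(J_i;Q)\le\frac Sn.$$

The sum of these two quantities is the relative entropy between the law of $(P,U,J)$ and the product of its marginals. By Pinsker's inequality, the two laws are within total variation distance $\sqrt{S/n}\le1/24$.

Let $\mathcal E$ be the event $\ell(w_{t-1},z_{IJ},\bar z_{IU})\ge c$. It is determined by $(P,U,J)$. Under the product law it has probability at least $1/6$: condition on $P$, apply Assumption 2 to three independent uniform points of row $I$, and note that the six ordered pairs have the same law. Under the true law,

$$\Pr(\mathcal E\cap\mathcal G)\ge\frac16-\frac1{24}-\frac1{24}=\frac1{12}.$$

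On $\mathcal E$ we have $L_t\ge c\tau/T$. There are at least $T/2$ rounds $t>n\tau$, so

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_tL_t\Big]\ge\frac{c\tau}{24}\ge\frac{cT}{96n}.$$

Averaging over the seed shows that some separable stream has at least this expected regret.

**(b)** We may assume $s\ge2d$, since otherwise the trivial bound $T$ suffices. For a separable set $E$, let $g_E(x)$ be the label $y$ that maximizes $\mathrm{Ldim}(\mathcal C[E,(x,y)])$, with ties going to $+1$. Adding to $E$ an example on which $g_E$ errs lowers $\mathrm{Ldim}(\mathcal C[E])$.

The learner draws $s$ independent uniform times in $[T]$ and stores the examples that arrive at those times. It starts with $E=\emptyset$. In each round, while $g_E$ errs on a stored example, it adds the first such example to $E$. It then outputs $g_E$. Thus $|E|\le d$, and $E$ can be recomputed from the buffer.

Put $M=\lceil2(d+1)T\ln(s+1)/s\rceil$. We may assume $M\le T$, again by the trivial bound. Condition on any fixed set of at most $d$ draws, which determines a classifier $g_E$. If it errs in at least $M$ rounds, the other draws all miss the first $M$ such rounds with probability at most $e^{-Ms/(2T)}$.

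There are at most $(s+1)^d$ such sets of draws. So, except with probability $1/(s+1)$, every $w_t$ errs on fewer than $M$ of $z_1,\dots,z_t$. In that case

$$L_t(w_{t-1})\le\mathbf 1[w_{t-1}\text{ errs on }z_t]+\min\Big(1,\frac M{t-1}\Big).$$

Each of the at most $d+1$ classifiers used contributes at most $M$ to the sum of the first term. The second term sums to at most $M(1+\ln(T/M))$, and $T/M\le s$. The expected regret is at most $M(d+2+\ln s)+T/(s+1)$.

**(c)** Take a Littlestone tree of depth $T+2$, and follow a positive edge $(p,+1)$ and then a negative edge $(q,-1)$. Present $\tau=\lfloor T/4\rfloor$ copies of each of these two examples.

In every later round, let $x$ be the point at the current node. Present one of $(p,+1)$, $(x,+1)$ and $(x,-1)$ uniformly at random, and descend along the corresponding edge if $x$ was used. The stream is separable.

Apply Assumption 3 to $(p,x,q)$. Given the past, at least one of the three choices has $L_t\ge c\tau/T$. The expected regret is therefore at least $c\tau/6\ge cT/48$. ∎

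## Proof of Theorem 6

Fix the deleted examples and call them outliers. Some outlier is fed with probability at most $q\eta T=\sqrt{k\eta}$, which contributes at most $T\sqrt{k\eta}$ to the expected loss. Condition on the event that none is fed.

Call one of the other examples *active* if feeding it on arrival would change the state. Each active example is fed with probability $q$, independently of the past, and at most $k$ of them are fed. Their expected number is thus at most $k/q=T\sqrt{k\eta}$.

Feeding all the inactive examples as well would leave the run unchanged. By Theorem 2, an inactive $z_t$ is therefore classified correctly by $w_{t-1}$ and by all later models.

Let $Y$ be the number of outliers and active examples. Then

$$\sum_tL_t\le Y+\sum_{t\ge2}\min\Big(1,\frac Y{t-1}\Big)\le Y\Big(2+\ln\frac TY\Big).$$

The last expression is concave and increasing in $Y$ on $[0,T]$, and $\mathbb EY\le2T\sqrt{k\eta}\le T$. Jensen's inequality completes the proof. ∎

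## Proof of Theorem 1 and Its Corollaries

*Theorem 1.* For (i), take $\gamma=1$ and $\varepsilon=1/7$ in Theorem 3 or 4, and apply Theorem 2. For (ii), apply Theorem 5(a) with $n$ a large constant multiple of $s\log s$, together with Theorem 5(b). Part (iii) is Theorem 5(c). ∎

*Corollary 1.* Theorem 5 gives (a)⇒(d), Theorem 3 gives (d)⇒(c), and Theorem 2 gives (c)⇒(b). Clearly (b)⇒(a).

For (d)⇒(e), we use induction on the dimension of $G\subseteq\mathcal F$, with $\gamma=1$ and $\varepsilon=1/7$. The empty class is an empty union. For nonempty $G$, choose each $g(x)$ so that $\{f\in G:f(x)\ne g(x)\}$ has smaller dimension than $G$. Apply Lemma 3 with $n=\beta+1$ and $W=\{(x,g(x)):x\in\mathcal X\}$. It shows that $G^A$ is anchored for some finite $A\subseteq W$. The rest of $G$ is a union of $|A|$ classes of smaller dimension.

For (e)⇒(c), let $G$ be anchored at $g$. Predict $g(x)$ unless $G[B,(x,g(x))]=\emptyset$, in which case predict $-g(x)$. Add an example to $B$ exactly when it is misclassified. On a separable stream, examples that agree with $g$ are always classified correctly, and all other examples have forced labels from the end of their round on. The opposites of the stored examples form an eluder sequence labeled by $g$, so this is a conservative learner with finite budget. Theorem 2 gives $\kappa(G)<\infty$, and Lemma 1 handles finite unions. ∎

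*Corollary 2.* The block number is nonincreasing in the margin. If $\gamma>\gamma^*$, choose $\varepsilon>0$ with $\gamma-6\varepsilon>\gamma^*$, and apply Theorem 3 or 4 followed by Theorem 2. If $\gamma<\gamma^*$, then $\beta_\gamma=\infty$ and Theorem 5 applies. For a pointwise class, $\mathrm{Ldim}(\mathcal C_\gamma)\le\mathrm{fat}_{2\gamma}(\mathcal F)<\infty$. ∎
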